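# Depth Saturation in Norm-Bounded Neural Networks at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how much depth a neural network of bounded path norm can use. Consider a network on $[-1,1]^d$ of arbitrary depth, with 1-Lipschitz activations and path norm at most one. We construct a network with $D$ hidden layers and path norm at most one that is uniformly within $2/(D+1)$ of it. The construction maps ReLU networks to ReLU networks. A matching lower bound shows that depth $\Theta(1/\epsilon)$ is necessary and sufficient for accuracy $\epsilon$. Depth $\epsilon^{-1+o(1)}$ remains necessary even if the approximating network has unlimited width, arbitrary 1-Lipschitz activations, and path norm $\exp(o(\log^2(1/\epsilon)))$. Depth saturation under this norm was previously known in one input dimension. We obtain our results by reading a network as a turn-based stochastic game and, in one sampling lemma, adapting the total variance argument of Sidford, Wang, Yang and Ye (2019).

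## 1 Introduction

This paper asks how deep a network needs to be when its complexity is measured by the size of its weights. We use the $\ell_1$ path norm, which controls generalization independently of width (Neyshabur et al., 2015; Golowich et al., 2018). It also certifies a Lipschitz constant. Its unit ball consists of the networks whose weight matrices have $\ell_\infty$ operator norm at most one, a standard class in certified robustness (Huster et al., 2018; Anil et al., 2019).

The familiar benefits of depth say little about this class. The sawtooth functions of Telgarsky (2016), for example, become exponentially small when scaled to unit norm. For ReLU networks with one input, Nakhleh and Nowak (2026) proved that depth *saturates*: further layers only rescale the unit ball by a constant. With many inputs, it was not known whether the useful depth is bounded in terms of the accuracy alone.

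Two methods suggest themselves. One is to find a layer of nearly rank one and cut the network there, as Golowich et al. (2018) do under Frobenius norm constraints. The path norm forces no such layer, since an identity matrix of any size has $\ell_\infty$ operator norm one. The other is to linearize the neurons that are almost linear and add up the errors. This fails when the nonlinearity is spread evenly over many layers, because linearizing half of them already gives a constant error bound. We are led to the following question.

*Can every network of unit path norm be approximated, at the same norm, by one whose depth depends only on the accuracy? If so, what depth is needed, and does a larger norm reduce it?*

We show that the answer to the first part is yes and that the depth is $\Theta(1/\epsilon)$. No polynomial increase of the norm improves the exponent.

### 1.1 The Model

A *network* is a finite directed acyclic graph with input nodes $1,\dots,d$, hidden neurons, and an output node $o$. On input $x\in[-1,1]^d$ we set $u_i=x_i$ at the inputs, and at every other node

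$$y_v=b_v+\sum_w W_{vw}u_w,\qquad u_v=\phi_v(y_v).$$

The sum is over the predecessors of $v$. The biases $b_v$ are arbitrary. Each $\phi_v:\mathbb R\to\mathbb R$ is 1-Lipschitz, and $\phi_o$ is the identity. The network computes $f=u_o$. In a *ReLU network* every hidden activation is $\sigma(t)=\max\{t,0\}$. The general model also contains deep spline and Kolmogorov–Arnold networks.

The *depth* is the largest number of hidden neurons on a directed path. The *path norm* is $\nu(f)=\nu_o$, where $\nu_i=1$ at the inputs and $\nu_v=\sum_w|W_{vw}|\nu_w$ elsewhere. Skip connections are only a convenience, since a ReLU with a large bias passes a bounded signal at no cost in norm.

Let $\mathsf D(\epsilon,K)$ be the least $D$ with the following property. For every $d$ and every network $f$ with $\nu(f)\le1$, some network $g$ of depth at most $D$ has $\nu(g)\le K$ and $\|f-g\|_\infty\le\epsilon$ on $[-1,1]^d$. Widths are unrestricted.

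### 1.2 Our Results

**Theorem 1.1 (Main Theorem).** *For every $\epsilon\in(0,1)$,*

$$\frac{10^{-4}}{\epsilon}-1\ \le\ \mathsf D(\epsilon,1)\ \le\ \frac2\epsilon .$$

*The same bounds hold if both $f$ and $g$ are required to be ReLU networks.*

The upper bound comes from an explicit transformation that uses no data. The lower bound is attained by the maximum prefix sum of $O(1/\epsilon)$ numbers. Our second theorem shows that the lower bound does not depend on preserving the norm exactly.

**Theorem 1.2.** *Let $K\ge1$ and $\epsilon>0$, and suppose that*

$$h:=\epsilon^{-1}\,2^{-8-\sqrt{8\log_2(4K)}}\ \ge\ 1 .$$

*There are a ReLU network $f$ with $\nu(f)=1$ and a distribution $P$ on its cube with the following property. Every network $g$ with $\nu(g)\le K$ and $\mathbb E_P|g-f|\le\epsilon$ has more than $2^h$ nonzero weights, and its depth $D$ satisfies*

$$D+1\ \ge\ \frac{h}{\log_2(K^2/\epsilon^3)} .$$

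Together, the theorems give

$$\mathsf D(\epsilon,K)=\epsilon^{-1+o(1)}\qquad\text{whenever}\qquad 1\le K\le\exp\!\big(o(\log^2(1/\epsilon))\big).$$

Thus norm one suffices at depth $2/\epsilon$, while depth $\epsilon^{-0.99}$ requires norm $\exp(\Omega(\log^2(1/\epsilon)))$. We also obtain the cost of sparsifying a deep network while keeping its norm.

**Corollary 1.3.** *Let $\epsilon\le1/2$. For every network $f$ with $\nu(f)\le1$ and every distribution $P$ on the cube, some network of path norm at most one with $\exp(O(\epsilon^{-1}\log(1/\epsilon)))$ nonzero weights is within $\epsilon$ of $f$ in $L_2(P)$. In the worst case $\exp(\Omega(1/\epsilon))$ weights are necessary as $\epsilon\to0$, under any constant norm budget.*

The example in Theorem 1.2 has dimension exponential in its depth. We do not determine the $\epsilon^{o(1)}$ factor when $K>1$, or the depth needed for norms beyond the stated range.

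### 1.3 Notations and Preliminaries

**Notation.** We write $t_+=\max\{t,0\}$, and $|I|$ for the length of an interval. The vectors $\mathbf 1$ and $e_i$ are the all-ones vector and the standard basis vectors.

**Normalization.** A network is *normalized* if $\sum_w|W_{vw}|=1$ at every non-input node. Every network with $\nu(f)>0$ is $\nu(f)$ times a normalized network of no greater depth or size. Indeed, neurons with $\nu_v=0$ are constant and can be absorbed into biases. For the others, replace $u_v$ by $u_v/\nu_v$ and $\phi_v(t)$ by $\phi_v(\nu_vt)/\nu_v$. This leaves the ReLU unchanged. Networks with $\nu(f)=0$ are constant.

**The backward walk.** In a normalized network, move from $v$ to a predecessor $w$ with probability $|W_{vw}|$. Let $\pi_v(i)$ be the probability that the walk from $v$ ends at input $i$. Induction gives

$$|u_v(x)-u_v(x')|\le\sum_i\pi_v(i)\,|x_i-x_i'| .\tag{1}$$

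The network *reads* input $i$ if $\pi_o(i)>0$.

**The game.** For ReLU networks the walk is the play of a zero-sum stopping game (Gaubert and Vlassopoulos, 2025). At each hidden neuron the player in control may stop, and a negative weight passes control to the opponent. Biases are running rewards and inputs are terminal payoffs. Depth is the largest number of stopping opportunities in a play. This picture guides our construction, but the proofs work directly with networks.

### 1.4 Previous Work

The closest result is the univariate saturation theorem of Nakhleh and Nowak (2026). Earlier, Huster et al. (2018) showed that along any line, the derivative of a unit-norm ReLU network has variation bounded independently of depth. Neumayer et al. (2022) showed that this property fails for spline activations, which our upper bound covers.

Under a bound on the product of Frobenius norms, Golowich et al. (2018) approximate a network by one of depth $D$ followed by a univariate function, with error of order $D^{-1/2}$. Path sampling (Barron and Klusowski, 2018) and layerwise sampling (Bartlett, 1998; E and Wojtowytsch, 2020) sparsify a network but leave its depth unchanged. The layerwise method preserves the norm and produces networks of size exponential in the depth.

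Norm-based depth separations are known between one and two hidden layers (Parkinson et al., 2024; arXiv:2612.20642). Spectral norm constraints define a different class, in which deep ReLU networks approximate every 1-Lipschitz function (Goujon, 2026; Murari et al., 2026). Depth in that class is studied in arXiv:2612.49038.

Several of our tools come from elsewhere. Restricting stopping to random times appears in Dupuis and Wang (2002), and for games in Liang and Sun (2019). Goldberg and Chen (2018) approximate one-player stopping values to error $O(1/k)$ with $k$ nested conditional expectations, using optimization over whole trajectories between them. We also use interval bound propagation (Gowal et al., 2018), the classical resolvent of a monotone map, and the heavy-light decomposition of Sleator and Tarjan (1983).

## 2 Technique Overview

Sidford et al. (2019) analyze approximate value iteration in turn-based games, where the optimal strategy cannot be used to track the error. They keep the errors one-sided and follow them along an auxiliary strategy indexed by the number of remaining iterations. The accumulated error is then bounded by a law of total variance, extending Azar et al. (2013). We adapt the total variance step to the error caused by sampling (Lemma 4.7). Our analysis of the error caused by removing layers loosely resembles their plan.

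**A Budget for Nonlinearity.** Propagate the interval $[-1,1]$ through a normalized network, and let $\alpha_v$ be the length lost at neuron $v$. On its interval, that neuron is within $\alpha_v$ of an affine map of slope $\pm1$. The losses satisfy a Bellman equation, as the variances do in a stochastic game. Their expected sum along the backward walk is therefore at most 2, whatever the depth.

**An Auxiliary Markovian Rule.** We give the walk a counter $k$ of remaining stopping opportunities. At neuron $v$ it spends one with probability $k$ times the ratio of $\alpha_v$ to the expected future loss, capped at one. The resulting game is a deterministic network whose depth is the initial value of the counter. Each neuron is replaced by a convex combination of two copies, so the norm does not grow.

**Controlling Error Accumulation.** For a 1-Lipschitz $\phi$, the function $\phi(t)-t$ is monotone. As a result, the local error of our replacement and the error inherited by its nonlinear branch combine by a *maximum* rather than a sum. This divides the whole budget by $D+1$.

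**Lower Bounds.** At norm one, an approximation of the maximum prefix sum must be almost linear on nonnegative inputs. We show that each layer can then account for only a constant number of the prefixes.

For larger norms we apply the law of total variance itself. It shows that a network of depth $D$ is close to one that reads only $2^{\tilde O(D)}$ inputs. We place the inputs at the leaves of a tree and hide a bit at $m$ random heights. A network that reads few leaves has exponentially small weight, in $m$, on the leaves that reveal the bit.

## 3 Depth Complexity of Norm-Bounded Networks

We now give the transformation. Call $\phi$ *oriented* on an interval if one of its minimizers there lies weakly to the left of one of its maximizers. Any neuron can be oriented without changing its output, by negating its bias and incoming weights and replacing $\phi(t)$ by $\phi(-t)$. The ReLU is always oriented.

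---

**Algorithm 1: Depth reduction**

**Input:** a normalized network and an integer $D\ge0$.

1. Set $O_i=[-1,1]$ at the inputs. In topological order, set $I_v=b_v+\sum_wW_{vw}O_w$ and $O_v=\phi_v(I_v)$. Orient each neuron on $I_v$, negating $I_v$ when necessary.
2. Set $\alpha_v=|I_v|-|O_v|$ and $B_v=2-|I_v|$.
3. For $k=0,\dots,D$, set $\hat u_{i,k}=x_i$ at the inputs. In topological order, set $\hat y_{v,k}=b_v+\sum_wW_{vw}\hat u_{w,k}$, and for hidden $v$ set

$$\hat u_{v,k}=\begin{cases}\hat y_{v,k}+c_v&\text{if }k\alpha_v=0,\\[2pt](1-p)\,\hat y_{v,k}+p\,\chi_{v,p}(\hat y_{v,k-1}),\quad p=k\alpha_v/B_v,&\text{if }0<k\alpha_v<B_v,\\[2pt]\phi_v(\hat y_{v,k-1})&\text{otherwise.}\end{cases}$$

The constant $c_v$ and the activation $\chi_{v,p}$ come from Lemma 4.2, applied to $\phi_v$ on $I_v$.

**Output:** $\hat y_{o,D}$.

---

**The Full Algorithm.** Given $f$, delete the neurons that vanish identically on the cube. Then normalize, run Algorithm 1, and restore the scale. For a ReLU network it suffices to delete, in topological order, the neurons with $I_v\subset(-\infty,0]$. In that case $c_v=0$ and $\chi_{v,p}=\sigma$.

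**Theorem 3.1 (Theorem 1.1 in explicit form).** *Let $D\ge0$ be an integer.*

*(a) Given a network $f$ with $N$ hidden neurons, the algorithm returns a network $g$ of depth at most $D$, with at most $ND$ hidden neurons, such that*

$$\nu(g)\le\nu(f),\qquad \|f-g\|_\infty\le\frac{2\nu(f)}{D+1}.$$

*If $f$ is a ReLU network, so is $g$.*

*(b) Let $n=32(D+1)$ and $M_n(x)=\frac1n\max_{0\le t\le n}\sum_{i\le t}x_i$. Then $M_n$ is a ReLU network of path norm one. Every network $g$ of depth at most $D$ with $\nu(g)\le1$ satisfies $\|M_n-g\|_\infty\ge10^{-4}/(D+1)$.*

**Proof Sketch.** For (a), let $A_v$ be the expected loss of interval length along the walk from $v$. We show by induction that $\hat u_{v,k}$ is within $A_v/(k+1)$ of $u_v$. For (b), we first replace $g$ by a network that is exactly linear on nonnegative inputs. We then define a potential that grows by at most $4/n$ per layer and is at least a constant for any good approximation of $M_n$. The next section gives the full proofs.

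## 4 Proof of Main Results

### 4.1 Additional Notation

To *center* a network, replace each $u_v$ by $u_v-u_v(0)$ and each $\phi_v(t)$ by $\phi_v(t+y_v(0))-u_v(0)$. The weights are unchanged, the biases vanish, and $\phi_v(0)=0$. The translations can later be absorbed back into biases. If all absolute row sums are at most one, a centered network satisfies

$$|u_v(x)|\le|y_v(x)|\le\|x\|_\infty .\tag{2}$$

For a 1-Lipschitz $\phi$ we write $\rho(t)=\phi(t)-t$. This function is nonincreasing and 2-Lipschitz.

### 4.2 The Auxiliary Network Is Accurate

In the notation of Algorithm 1, put $A_v=2-|O_v|$.

**Lemma 4.1 (Total loss of length).** *We have $A_i=0$ at the inputs. At every other node, $y_v(x)\in I_v$ for all $x$ in the cube, and*

$$B_v=\sum_w|W_{vw}|A_w,\qquad A_v=\alpha_v+B_v,\qquad 0\le B_v\le A_v\le2 .$$

*Proof.* The containment follows by induction. The first identity holds because $|I_v|=\sum_w|W_{vw}||O_w|$ and the absolute weights sum to one. The second is the definition of $\alpha_v$. Since $\phi_v$ is 1-Lipschitz, $\alpha_v\ge0$, and the inequalities follow by induction. ∎

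The next lemma replaces a weak nonlinearity by a stronger one that is applied with small weight.

**Lemma 4.2.** *Let $\phi$ be 1-Lipschitz and oriented on $I=[a,b]$, and let $\alpha=|I|-|\phi(I)|$.*

*(i) There is a constant $c$ with $|\phi(y)-y-c|\le\alpha$ on $I$.*

*(ii) For each $p\in(0,1)$ there is a 1-Lipschitz $\chi:\mathbb R\to\mathbb R$ such that, for all $y\in I$ and $y'\in\mathbb R$,*

$$|(1-p)y+p\chi(y')-\phi(y)|\le\max\{p|y'-y|,\ \alpha\}.\tag{3}$$

*If $\phi=\sigma$ and $b\ge0$, one may take $c=0$ and $\chi=\sigma$.*

*Proof.* Let $s\le t$ be a minimizer and a maximizer of $\phi$ on $I$. Since $t-s\ge|\phi(I)|$, we have $(s-a)+(b-t)\le\alpha$. Therefore

$$\phi(b)-\phi(a)\ge|\phi(I)|-\alpha=|I|-2\alpha,$$

which says that $\rho(a)-\rho(b)\le2\alpha$. As $\rho$ is monotone, (i) holds with $c=(\rho(a)+\rho(b))/2$.

For (ii), define $\psi=(\rho-c)/p$ on $I$ and extend it continuously by constants. Then $\psi$ is nonincreasing and $|\psi|\le\alpha/p$. The map $z\mapsto z-\psi(z)$ is continuous and increases at rate at least one, so it has a 1-Lipschitz inverse on $\mathbb R$. Let $z=z(y')$ solve $z-\psi(z)=y'$, and set $\chi(y')=z+c/p$.

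The expression inside the absolute value in (3) equals $pE$, where

$$E=z-y-\psi(y)=y'-y+\psi(z)-\psi(y).$$

If $z\ge y$, the first formula gives $E\ge-\alpha/p$ and the second gives $E\le y'-y$. If $z\le y$, they give $E\le\alpha/p$ and $E\ge y'-y$. This proves (3).

Now let $\phi=\sigma$ and $b\ge0$. Then $\alpha=(-a)_+$, so $0\le\sigma(y)-y\le\alpha$ on $I$. Take $\chi=\sigma$. For $y\ge0$ the expression in (3) is $p(\sigma(y')-\sigma(y))$. For $y<0$ it is $p\sigma(y')-(1-p)|y|$, which lies in $[-\alpha,\ p|y'-y|]$. ∎

**Proposition 4.3.** *The output of Algorithm 1 is a network of depth at most $D$ and path norm at most one, with at most $ND$ hidden neurons. On the cube, wherever the terms are defined,*

$$|\hat y_{v,k}-y_v|\le\frac{B_v}{k+1},\qquad|\hat u_{v,k}-u_v|\le\frac{A_v}{k+1}.$$

*Proof.* Each pair $(v,k)$ with $k\ge1$ creates at most one neuron, whose preactivation is $\hat y_{v,k-1}$. Place it in layer $k$. By induction, $\hat y_{v,k}$ and $\hat u_{v,k}$ are affine functions of the inputs and the neurons in layers $1,\dots,k$, with coefficients of total absolute value at most one. This proves the claims on depth, size and norm.

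We prove the error bounds in topological order, for all $k$ at once. The inputs have no error. The bound for $\hat y_{v,k}$ follows from the bounds at the predecessors and Lemma 4.1. For $\hat u_{v,k}$ we take the three cases in turn.

If $k\alpha_v=0$, then $\alpha_v=\alpha_v/(k+1)$. By Lemma 4.2(i), the error is at most $B_v/(k+1)+\alpha_v=A_v/(k+1)$.

If $0<k\alpha_v<B_v$, apply (3) with $y=y_v$ and $y'=\hat y_{v,k-1}$. Since $pB_v=k\alpha_v$, the error is at most

$$(1-p)\frac{B_v}{k+1}+\max\Big\{\frac{pB_v}{k},\ \alpha_v\Big\}=\frac{B_v-k\alpha_v}{k+1}+\alpha_v=\frac{A_v}{k+1}.$$

In the remaining case $k\ge1$ and $k\alpha_v\ge B_v$. The error is at most $B_v/k\le(B_v+\alpha_v)/(k+1)$. ∎

### 4.3 The Maximum Prefix Sum Requires Depth

Call a network *positive* if it is normalized, its weights are nonnegative, its biases are zero, and $\phi_v(t)=t$ for all $t\ge0$. The activations are otherwise arbitrary 1-Lipschitz functions. Write $C=[-\frac12,\frac12]^d$.

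**Lemma 4.4.** *If $\nu(g)\le1$, there is a positive network $g^+$ of no greater depth such that*

$$|g(x)-g(0)-g^+(x)|\le2\big(1-g(\mathbf 1)+g(0)\big)\qquad\text{for all }x\in C.$$

*Proof.* Rescale so that all absolute row sums are at most one, and center the network. By replacing $\phi_v(t)$ with $\pm\phi_v(\pm t)$ and negating the adjacent weights accordingly, we may assume that $y_v(\mathbf 1)\ge0$ and $u_v(\mathbf 1)\ge0$ at every hidden neuron.

Let $q_v=\sum_w(W_{vw})_+$. Define $u_i^+=x_i$ and

$$y_v^+=\sum_w(W_{vw})_+\,u_w^++(1-q_v)x_1,\qquad u_v^+=\phi_v^+(y_v^+),$$

where $\phi_v^+$ equals $\phi_v$ on $(-\infty,0]$ and the identity on $[0,\infty)$. This network is positive. We show by induction that $|u_v-u_v^+|\le2(1-u_v(\mathbf 1))$ on $C$. The claim is immediate at the inputs.

The negative weights into $v$ have total absolute value at most $1-q_v$. By (2), the induction hypothesis, and $u_w(\mathbf 1)\ge0$,

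$$|y_v-y_v^+|\le2\sum_w(W_{vw})_+\big(1-u_w(\mathbf 1)\big)+(1-q_v)\le2\big(1-y_v(\mathbf 1)\big).$$

At the output this is the assertion of the lemma.

Let $v$ be hidden. If $y_v(\mathbf 1)<\frac12$, then $u_v(\mathbf 1)<\frac12$, and the claim holds because $|u_v-u_v^+|\le1$ by (2). Otherwise, the monotonicity of $t-\phi_v(t)$ gives $|\phi_v-\phi_v^+|\le y_v(\mathbf 1)-u_v(\mathbf 1)$ on $[-\frac12,\frac12]$. Hence

$$|u_v-u_v^+|\le\big(y_v(\mathbf 1)-u_v(\mathbf 1)\big)+2\big(1-y_v(\mathbf 1)\big)\le2\big(1-u_v(\mathbf 1)\big).\qquad∎$$

In a positive network, define the excesses over the linear part by

$$R_v(x)=u_v(x)-\langle\pi_v,x\rangle,\qquad Q_v(x)=y_v(x)-\langle\pi_v,x\rangle .$$

Then $Q_v=\sum_wW_{vw}R_w$ and $R_v=Q_v+\rho_v(y_v)$. Each $\rho_v$ is nonnegative and vanishes on $[0,\infty)$. It follows that $R_v\ge Q_v\ge0$, and that $R_v(x)=0$ for $x\ge0$. By (1), $R_v$ is nonincreasing in each coordinate and 2-Lipschitz in $\|\cdot\|_\infty$.

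Let $d=n$ be even. For $1\le j\le n/2$ define two points of $C$:

$$x^j=\tfrac12\sum_{i<j}e_i-\tfrac12e_j,\qquad z^j=-\tfrac12e_j+\tfrac1n\sum_{i>n/2}e_i .$$

**Lemma 4.5.** *A positive network of depth at most $D$ satisfies*

$$\sum_{j\le n/2}\big(R_o(x^j)-3R_o(z^j)\big)_+\le\frac{4D}{n}.$$

*Proof.* For a function $R$, write $S(R)=\sum_j(R(x^j)-3R(z^j))_+$. We have $S(R_i)=0$ at the inputs, and convexity gives $S(Q_v)\le\sum_wW_{vw}S(R_w)$. Since $R_o=Q_o$, it suffices to prove that $S(R_v)\le S(Q_v)+4/n$ at each hidden neuron.

Fix $v$ and $j$, and put $s_j=\sum_{i<j}\pi_v(i)$. Suppose first that $R_v(z^j)\ge1/n$. Then

$$R_v(x^j)\le R_v(-\tfrac12e_j)\le R_v(z^j)+\tfrac2n\le3R_v(z^j),$$

so the $j$-th term of $S(R_v)$ vanishes.

Otherwise $Q_v(z^j)<1/n$, and therefore

$$y_v(z^j)\le-\tfrac12\pi_v(j)+\tfrac2n,\qquad y_v(x^j)\ge\tfrac12s_j-\tfrac12\pi_v(j).$$

The function $\rho_v$ is nonincreasing and 2-Lipschitz, with $\rho_v(0)=0$. Thus

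$$\rho_v(y_v(x^j))\le\pi_v(j),\qquad\rho_v(y_v(x^j))-\rho_v(y_v(z^j))\le\big(\tfrac4n-s_j\big)_+ .$$

As $\rho_v\ge0$, the $j$-th term of $S(R_v)$ exceeds that of $S(Q_v)$ by at most

$$\min\big\{\pi_v(j),\ (\tfrac4n-s_j)_+\big\}=\min\{s_{j+1},\tfrac4n\}-\min\{s_j,\tfrac4n\}.$$

These quantities are nonnegative, and their sum over $j$ telescopes to at most $4/n$. ∎

**Proposition 4.6.** *Let $n=32(D+1)$. If $g$ has depth at most $D$, $\nu(g)\le1$ and $\|g-M_n\|_\infty\le\epsilon$, then $\epsilon\ge1/(288n)$.*

*Proof.* We have $M_n(0)=0$ and $M_n(\mathbf 1)=1$. Lemma 4.4 gives a positive network $g^+$ with $|g^+-M_n|\le6\epsilon$ on $C$.

Let $\ell(x)=\frac1n\sum_ix_i$. For $x\ge0$ we have $M_n(x)=\ell(x)$ and $g^+(x)=\langle\pi_o,x\rangle$. Splitting a point into its positive and negative parts gives $|\langle\pi_o,x\rangle-\ell(x)|\le12\epsilon$ on $C$. Hence $R_o$ is within $18\epsilon$ of $M_n-\ell$ on $C$.

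Direct evaluation gives $(M_n-\ell)(x^j)=1/(2n)$ and $(M_n-\ell)(z^j)=0$. By Lemma 4.5,

$$\frac n2\Big(\frac1{2n}-72\epsilon\Big)\le\frac{4D}n\le\frac18 .$$

Rearranging proves the claim. ∎

### 4.4 A Larger Norm Saves Little Depth

#### 4.4.1 Error Accumulation under Sampling

**Lemma 4.7.** *Let $g$ have depth at most $D$ and $\nu(g)\le K$, and let $r\ge2$ be an integer. There is a random network $G$ with $\nu(G)\le K$ that reads at most $r^{D+1}$ inputs, has at most $2r^{D+1}$ nonzero weights, and satisfies*

$$\mathbb E\,(G(x)-g(x))^2\le K^2(D+1)/r\qquad\text{for every }x\in[-1,1]^d.$$

*Proof.* We may assume that $g$ is normalized and centered, and that $K=1$. Set $\tilde u_i=x_i$ at the inputs. At any other node $v$, draw predecessors $w_1,\dots,w_r$ independently with probabilities $|W_{vw}|$. Build an independent copy of $\tilde u_{w_a}$ for each $a$, and set

$$\tilde y_v=\frac1r\sum_{a=1}^r\operatorname{sign}(W_{vw_a})\,\tilde u_{w_a},\qquad\tilde u_v=\phi_v(\tilde y_v).$$

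Let $G=\tilde u_o$. It is a tree of fan-in $r$ and height at most $D+1$, with absolute row sums at most one. This gives the bounds on norm and size.

Fix $x$, and put $T_v=1-u_v^2\in[0,1]$. The variance of $\operatorname{sign}(W_{vw_1})u_{w_1}$ is $V_v=\sum_w|W_{vw}|u_w^2-y_v^2$. By (2) we have the total variance inequality

$$V_v+\sum_w|W_{vw}|T_w=1-y_v^2\le T_v .$$

Let $k_v$ be the largest number of non-input nodes on a path ending at $v$. We claim that $\mathbb E(\tilde u_v-u_v)^2\le k_vT_v/r$. This is trivial at the inputs. Elsewhere, the triangle inequality in $L_2$, Jensen's inequality and the induction hypothesis give

$$\|\tilde u_v-u_v\|_2\le\|\tilde y_v-y_v\|_2\le\sqrt{\frac{V_v}r}+\sqrt{\frac{k_v-1}r\sum_w|W_{vw}|T_w}\le\sqrt{\frac{k_vT_v}r}.$$

The last step is Cauchy–Schwarz. Finally, $k_o\le D+1$. ∎

#### 4.4.2 Hiding a Bit in a Tree

Fix integers $L\ge2$ and $1\le m\le L$, and take the complete 4-ary tree of height $L$. There is one input $x_s$ for each leaf $s$, and there are $L$ further inputs $t_1,\dots,t_L$. Set $F_s=x_s$ at the leaves. At a node $s$ of height $j$ with children $s_1,\dots,s_4$, set

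$$F_s=\frac12\,\sigma\Big(\frac{F_{s_1}+F_{s_2}}2-\frac{t_j}L\Big)+\frac12\,\sigma\Big(\frac{F_{s_3}+F_{s_4}}2-\frac{t_j}L\Big).$$

The path norm at height $j$ is $1+j/L$. Thus $f_L=F_{\mathrm{root}}/2$ is a ReLU network of path norm one.

Define the input distribution $P_{L,m}$ as follows.

1. Choose a uniformly random set $J\subset\{1,\dots,L\}$ of size $m$, and give the root a fair bit $\beta\in\{0,1\}$.
2. Pass bits down the tree. A node whose height is not in $J$ copies its bit to all its children. A node whose height is in $J$ draws a fresh fair bit $\xi$. Its children receive $(\xi,\xi,1-\xi,1-\xi)$ if its own bit is 1, and $(\xi,1-\xi,\xi,1-\xi)$ if its own bit is 0.
3. Let $a_0=2/L$. For $j\in J$ set $a_j=a_{j-1}/4$ and $t_j=La_{j-1}/2$. For $j\notin J$ set $a_j=a_{j-1}$ and $t_j=0$.
4. Set each leaf input to $a_0$ times its bit.

All inputs lie in $[0,1]$. By induction, a node of height $j$ has $F_s$ equal to $a_j$ times its bit. Indeed, at a height in $J$, a ReLU outputs $a_{j-1}/2$ if both bits in its pair are 1, and zero otherwise. Consequently

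$$f_L=\beta\,4^{-m}/L.\tag{4}$$

**Lemma 4.8.** *If $\nu(G)\le K$ and $G$ reads at most $2^h$ inputs, where $0\le h\le L$, then*

$$\mathbb E_{P_{L,m}}|G-f_L|\ \ge\ \frac1{2L}\Big(4^{-m}-2K\,(h/L)^m\Big).$$

*Proof.* At each internal node, choose a child whose subtree contains the most leaves read by $G$. Call it *heavy*, and call the other children *light*. Passing to a light child reduces the number of read leaves by a factor of at least two. Hence the path from the root to any read leaf takes a light child at no more than $h$ heights.

We couple inputs $X^0$ and $X^1$, distributed as $P_{L,m}$ conditioned on $\beta=0$ and $\beta=1$. Use the same set $J$ in both, so that the inputs $t_j$ agree. At every node with height in $J$, draw one fresh fair bit and give it to the heavy child in both copies. In each copy, this bit and the node's own bit determine $\xi$. Given the bits above, the resulting $\xi$'s are independent and fair, so both marginals are correct.

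If a node has the same bit in both copies, then so do all its descendants. At heights in $J$, the heavy child always has the same bit in both. A leaf can therefore differ only if its path takes a light child at every height in $J$. For a read leaf, this has probability at most $\binom{\lfloor h\rfloor}{m}/\binom Lm\le(h/L)^m$. By (1),

$$\mathbb E|G(X^1)-G(X^0)|\le K\cdot\frac2L\cdot(h/L)^m .$$

By (4), $f_L(X^1)-f_L(X^0)=4^{-m}/L$. The lemma follows from the triangle inequality, since $P_{L,m}$ is the equal mixture of the laws of $X^0$ and $X^1$. ∎

### 4.5 Putting Everything Together

**Proof of Theorems 3.1 and 1.1.** Deleting neurons that vanish identically does not increase the path norm. Proposition 4.3 and $B_o\le2$ then give the bounds in Theorem 3.1(a). In a ReLU network, every remaining $I_v$ contains a positive number, so Lemma 4.2 gives $c_v=0$ and $\chi_{v,p}=\sigma$. The output is then a ReLU network.

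For (b), the formula

$$M_n(x)=\sigma\Big(\frac{x_1}n+\sigma\Big(\frac{x_2}n+\dots+\sigma\Big(\frac{x_n}n\Big)\Big)\Big)$$

is a ReLU network of path norm one. Proposition 4.6 bounds the error from below by $1/(9216(D+1))$.

Theorem 1.1 follows from (a) with $D=\lceil2/\epsilon\rceil-1$ and from (b) with $D=\mathsf D(\epsilon,1)$. The same argument applies within ReLU networks. ∎

**Proof of Theorem 1.2.** Put

$$\kappa=\log_2(4K),\qquad\Lambda=2^{\sqrt{2\kappa}},\qquad m=\big\lceil\sqrt{\kappa/2}\,\big\rceil,\qquad L=\lceil4\Lambda h\rceil .$$

Then $h=1/(256\,\epsilon\Lambda^2)$, $4^m\le4\Lambda$ and $(4K)^{1/m}\le\Lambda$. Since $h\ge1$, we have $L\ge\max\{2,m,h\}$ and $L<8\Lambda h=1/(32\,\epsilon\Lambda)$.

Take $f=f_L$ and $P=P_{L,m}$. Our choices give $2K(h/L)^m\le2K(4\Lambda)^{-m}\le4^{-m}/2$. By Lemma 4.8, every network $G$ with $\nu(G)\le K$ that reads at most $2^h$ inputs has

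$$\mathbb E_P|G-f|\ge\frac{4^{-m}}{4L}>2\epsilon.\tag{5}$$

Hence $g$ reads more than $2^h$ inputs, and so has more than $2^h$ nonzero weights.

If $D+1>h$, the depth bound is immediate. Otherwise let $r=\lceil K^2(D+1)/\epsilon^2\rceil$, which is at most $K^2/\epsilon^3$. By Lemma 4.7, some realization of $G$ has $\mathbb E_P|G-g|\le\epsilon$, and hence $\mathbb E_P|G-f|\le2\epsilon$. Now (5) forces $r^{D+1}>2^h$. Taking logarithms completes the proof. ∎

**Proof of Corollary 1.3.** Apply Theorem 3.1(a) with $D+1=\lceil4/\epsilon\rceil$, and then Lemma 4.7 with $r=\lceil4(D+1)/\epsilon^2\rceil$. For some realization, each step costs at most $\epsilon/2$ in $L_2(P)$. The resulting network has at most $2r^{D+1}$ nonzero weights. The lower bound is Theorem 1.2 with constant $K$. ∎

**Remark.** Some authors include biases in the path norm, as weights from a constant input. For ReLU networks, Theorems 1.1 and 1.2 hold under that convention too. Algorithm 1 replaces each neuron by a convex combination of copies with the same weights and bias, so it does not increase this norm either. The networks $M_n$ and $f_L$ have no biases.
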